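\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calA}{\mathcal{A}}

\title{A second-moment proof of signal detection for $p$-value regularised regression trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Engler, Lindholm, Lindskog and Nazar select the size of a CART regression tree by adding up approximate $p$-values of its splits. Their main theoretical result is that the test for a single split has power tending to one when the standardised signal exceeds $(2\ln\ln n)^{1/2}$ by a diverging amount. We give a short proof of this result. If the test misses the signal, then a certain sum of independent and identically distributed variables falls far below its mean, and Chebyshev's inequality shows that this is unlikely. The proof uses no Brownian motion and no limit theorem, and it gives a rate of convergence. We also show that the critical value of the test is asymptotic to $2\ln\ln n$. This corrects a lemma on which the original proof depends.
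\end{abstract}

\section{Introduction}

A CART regression tree is grown by repeatedly making the binary split that reduces the squared error loss the most, see \cite{breiman}. Since even pure noise allows some reduction, one needs a rule for when to stop. Engler, Lindholm, Lindskog and Nazar \cite{engler} attach an approximate $p$-value to each split and stop when the sum of these values exceeds a tolerance. The approximation is taken from the change point analysis of Yao and Davis \cite{yao}, whose relevance to trees was observed in \cite{shih}. The rule is designed to be conservative, so it matters whether real signals are still found. The main result of \cite{engler}, Proposition~1 there, says that a step in the mean is found with probability tending to one if its standardised size is $(2\ln\ln n)^{1/2}+\eta_n$, where $\eta_n\to\infty$ arbitrarily slowly.

The proof in \cite{engler} represents the known-variance statistic as the maximum of a normalised Brownian bridge with drift. It imports the limiting local power of that statistic from \cite{yao}, and transfers the conclusion to the actual test through three lemmas. One of these lemmas, which amounts to the critical value being $o(\ln\ln n)$, is incorrect, see Section~\ref{sec:regularisation}. The main result itself is true.

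The closest elementary argument that we know of is in \cite[Section~1.2]{fearnhead}. For Gaussian data with known variance and a deterministic change point, the maximal statistic is there bounded from below by its value at the true change point, and a tail bound for the non-central $\chi^2$ distribution is applied. We borrow the idea of looking only at the true split. The setting of \cite{engler} has two further features:
\begin{enumerate}[(i)]
\item the covariates are random, so the two true leaves have random sizes and may be empty,
\item the statistic is divided by a variance estimator that depends on the numerator and is inconsistent unless the step size tends to zero.
\end{enumerate}
One could adapt the $\chi^2$ argument by conditioning on the covariates and then estimating the leaf sizes and the denominator. We avoid these steps by comparing the fitted tree with the true regression function, using the true leaf means as well as the true split. This comparison is the usual starting point in least squares theory, where it leads to the so-called basic inequality, see e.g.~\cite{geer}. Here it removes the leaf sizes and the leaf averages from the problem, and lets the variance estimator be absorbed into a single i.i.d.\ sum.

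Related work includes the consistency of the maximal CUSUM test for signals of larger order than $(\ln\ln n)^{1/2}$, see \cite{csorgo} and the review in \cite{verzelen}. For a known noise level, \cite{verzelen} identifies $(2\ln\ln n)^{1/2}$ as the threshold for detection uniformly over change point locations. Uniform concentration bounds for the CART loss reduction are given in \cite{xu}. On the present scale their error is of order $(\ln n)^{1/2}$, which is too large for the weakest signals considered here.

\smallskip

{\bf Main contribution.}
We prove Proposition~1 of \cite{engler}, for the same test and the same range of signals, from the mean and variance of one i.i.d.\ sum. The only tools are the inequalities of Bernoulli, Markov and Chebyshev and the Mills ratio bound for the normal tail. The proof bounds the probability of missing the signal by $O(\eta_n^{-2})$, and it applies to non-Gaussian noise with a finite fourth moment.

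\smallskip

{\bf Organisation of the paper.}
Section~\ref{sec:trees} defines the test and states the result. Section~\ref{sec:regularisation} gives the correct size of the critical value and discusses the consequences. The appendix contains the proofs.

\section{Regression trees}\label{sec:trees}

The data consist of $n$ independent copies of $(Y,X)$, where $Y\in\R$, $X\in\R^d$ and $d$ is arbitrary but fixed. Given $j\in\{1,\dots,d\}$, label the observations $(Y^{(i)},X^{(i)})$ so that $X_j^{(1)}\leq\dots\leq X_j^{(n)}$, breaking ties in any way. Write $\overline{Y}$, $\overline{Y}_{\leq r}$ and $\overline{Y}_{>r}$ for the averages of all responses, of the first $r$ and of the last $n-r$. The loss without a split, and the smallest loss after one split along covariate $j$, are
\begin{align*}
S&:=\sum_{i=1}^n(Y^{(i)}-\overline{Y})^2,\\
R_j&:=\min_{1\leq r\leq n-1}\bigg(\sum_{i\leq r}(Y^{(i)}-\overline{Y}_{\leq r})^2+\sum_{i>r}(Y^{(i)}-\overline{Y}_{>r})^2\bigg).
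\end{align*}

\subsection{The stopping rule}

The best split is judged by the statistic
\begin{align*}
U^{(n)}_{\max}:=\max_{1\leq j\leq d}\frac{S-R_j}{S/n}.
\end{align*}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and write $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$. The approximate $p$-value used in \cite{engler} is $P^{(n)}_{\max}:=d\,p_n(U^{(n)}_{\max})$, where $p_n$ is the decreasing function
\begin{align}\label{eq:pn}
p_n(u):=1-\Phi\bigg(u^{1/2}-\frac{\ln_3(n)+\ln(2)}{(2\ln_2(n))^{1/2}}\bigg)^{2\ln(n/2)},\quad u\geq 0,\ n\geq 3.
\end{align}
The formula originates in \cite{yao}, but we only use it as a definition. A single split is accepted at level $\varepsilon$ if $P^{(n)}_{\max}\leq\varepsilon$. A larger tree is accepted if the corresponding values, computed node by node, sum to at most the chosen tolerance.

\subsection{Signal detection for a single binary split}

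Under the null hypothesis, $Y$ is normal and independent of $X$. Under the alternative, its mean has a step along one covariate.

\begin{definition}[Alternative hypothesis, \cite{engler}]\label{def:alt}
Fix $j\in\{1,\dots,d\}$, $\xi\in\R$, $t_0\in(0,1)$ and $\sigma>0$. In the model $\calA^{(n)}$ for sample size $n$, the event $\{X_j<\xi\}$ has probability $t_0$, and the conditional law of $Y$ given $X_j=x$ is
\begin{align*}
N\big(\mu_l\mathds{1}_{\{x<\xi\}}+\mu_r\mathds{1}_{\{x\geq\xi\}},\sigma^2\big).
\end{align*}
The two means may depend on $n$ and satisfy $|\mu_r-\mu_l|=\sigma\theta_n>0$, where
\begin{align*}
\theta_n=\frac{(2\ln_2(n))^{1/2}+\eta_n}{(nt_0(1-t_0))^{1/2}},\qquad \eta_n\to\infty,\qquad \limsup_{n\to\infty}\theta_n<\infty.
\end{align*}
\end{definition}

Thus $t_0$ is the probability of the region with mean $\mu_l$, which is also its role in \cite{engler}. It is written there as $\P(X_j\leq\xi)$, tacitly excluding an atom at $\xi$; otherwise $X_j\in\{\xi,\xi+1\}$ would give a model with no signal. Our proof allows atoms, and $\xi$ may be assigned to either region.

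\begin{proposition}\label{prop:main}
For every $\varepsilon>0$,
\begin{align*}
\P_{\calA^{(n)}}\big(P^{(n)}_{\max}>\varepsilon\big)=O(\eta_n^{-2}).
\end{align*}
In particular, this probability tends to zero as $n\to\infty$.
\end{proposition}
\noindent See Appendix~\ref{app:main} for the proof. The last assertion is Proposition~1 of \cite{engler}.

\begin{remark}
The proof only requires the standardised noise to be independent of $X_j$, with mean zero, variance one and a fourth moment that is bounded in $n$. (For discrete noise, set $U^{(n)}_{\max}:=0$ if $S=0$.) It also allows $t_0$ to vary with $n$. These extensions concern the power of the test and say nothing about its level.
\end{remark}

\section{Relation to classical penalties}\label{sec:regularisation}

Let $u_\varepsilon$ solve $d\,p_n(u_\varepsilon)=\varepsilon$. A split is accepted when it reduces the loss by at least $u_\varepsilon S/n$, so $u_\varepsilon$ acts as a penalty. The proof of Proposition~\ref{prop:main} contains an upper bound for $u_\varepsilon$, and a matching lower bound is equally elementary.

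\begin{proposition}\label{prop:penalty}
Fix $\varepsilon\in(0,1)$. For all large $n$, the solution $u_\varepsilon$ exists, is unique and satisfies
\begin{align*}
\big|u_\varepsilon^{1/2}-(2\ln_2(n))^{1/2}\big|<1.
\end{align*}
In particular, $u_\varepsilon/(2\ln_2(n))\to1$.
\end{proposition}
\noindent See Appendix~\ref{app:penalty} for the proof.

\medskip

This is the growth that the null limit law of \cite{yao} leads one to expect, cf.~\cite[Section~1.2]{fearnhead}. It contradicts the claim $u_\varepsilon=o(\ln_2(n))$ in Proposition~2 of \cite{engler}. That claim, like the proof of Proposition~1 there, rests on the last lemma in the appendix of \cite{engler}. The lemma asserts that $u_\varepsilon/c_n^2\to0$ for a sequence $c_n=(2\ln_2(n))^{1/2}+o(1)$, whereas the limit is $1$. The error arises when l'Hospital's rule is applied to a ratio $\Phi^{-1}(x_n)/\Phi^{-1}(y_n)$ without the derivatives of $x_n$ and $y_n$.

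The qualitative comparison made in \cite{engler} remains valid: for large $n$, the penalty $u_\varepsilon$ lies between the value $2$ given by AIC and the value $\ln(n)$ given by BIC.

\begin{thebibliography}{9}

\bibitem{breiman}
Breiman, L., Friedman, J.~H., Olshen, R.~A., and Stone, C.~J. (1984).
\emph{Classification and Regression Trees}. Wadsworth.

\bibitem{csorgo}
Cs\"org\H{o}, M. and Horv\'ath, L. (1997).
\emph{Limit Theorems in Change-Point Analysis}. Wiley.

\bibitem{engler}
Engler, N., Lindholm, M., Lindskog, F., and Nazar, T. (2025).
Regularisation of regression trees by summation of $p$-values. arXiv:2505.18769.

\bibitem{fearnhead}
Fearnhead, P. and Fryzlewicz, P. (2022).
Detecting a single change-point. arXiv:2210.07066.

\bibitem{shih}
Shih, Y.-S. and Tsai, H.-W. (2004).
Variable selection bias in regression trees with constant fits.
\emph{Computational Statistics \& Data Analysis}, 45:595--607.

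\bibitem{geer}
van de Geer, S. (2000).
\emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem{verzelen}
Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2020).
Optimal change-point detection and localization. arXiv:2010.11470.

\bibitem{xu}
Xu, Z., Cai, Y., and Tan, Y.~S. (2026).
On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

\bibitem{yao}
Yao, Y.-C. and Davis, R.~A. (1986).
The asymptotic behavior of the likelihood ratio statistic for testing a shift in mean in a sequence of independent normal variates.
\emph{Sankhy\=a, Series A}, 48:339--353.

\end{thebibliography}

\appendix

\section{Proofs}

Throughout, $n$ is large, and we suppress the dependence on $n$ in $\P=\P_{\calA^{(n)}}$, $\theta=\theta_n$, $\eta=\eta_n$ and
\begin{align*}
b:=(2\ln_2(n))^{1/2},\qquad v:=(b+1)^2,\qquad \lambda:=b+\eta=\theta\,(nt_0(1-t_0))^{1/2}.
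\end{align*}
Note that $\phi(b)=1/(\sqrt{2\pi}\ln(n))$, and that the fraction in \eqref{eq:pn} equals $2\ln(b)/b\in(0,1)$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Shifting and rescaling the responses does not change $U^{(n)}_{\max}$, so assume that $\E[Y]=0$ and $\sigma=1$. With $j$ as in Definition~\ref{def:alt}, write $Y=M+Z$, where $M:=\E[Y\mid X_j]$. Then $Z\sim N(0,1)$ is independent of $M$. Since $M$ is centred and takes two values a distance $\theta$ apart, with probabilities $t_0$ and $1-t_0$,
\begin{align*}
|M|\leq\theta=O(1),\qquad \E[M^2]=\lambda^2/n.
\end{align*}

\emph{Reduction to an i.i.d.\ sum.}
Bernoulli's inequality and the bound $1-\Phi(b)\leq\phi(b)/b$ give
\begin{align}\label{eq:upper}
p_n(v)\leq 1-\Phi(b)^{2\ln(n)}\leq 2\ln(n)\frac{\phi(b)}{b}\leq\frac1b\to0.
\end{align}
Hence, for large $n$, the event $P^{(n)}_{\max}>\varepsilon$ implies $U^{(n)}_{\max}\leq v$, and therefore
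\begin{align*}
(1-v/n)S\leq R_j\leq\sum_{i=1}^n(Y^{(i)}-M^{(i)})^2=\sum_{i=1}^n(Z^{(i)})^2.
\end{align*}
The second inequality holds because an average is the best constant fit, and $M^{(i)}$ is constant on $\{i\leq r\}$ and on $\{i>r\}$ for some $r\in\{1,\dots,n-1\}$. (If all observations lie on one side of $\xi$, any $r$ will do.) Substituting $S=\sum_i(Y^{(i)})^2-n\overline{Y}^2$, we find that $P^{(n)}_{\max}>\varepsilon$ implies
\begin{align}\label{eq:Q}
Q:=\sum_{i=1}^n\Big((1-v/n)(Y^{(i)})^2-(Z^{(i)})^2\Big)\leq n\overline{Y}^2.
\end{align}

\emph{Two moments.}
The value of $Q$ does not depend on the ordering of the observations, so $Q$ is a sum of $n$ independent copies of $M^2+2MZ-vY^2/n$. We have $\lambda^2-v=(\eta-1)(\lambda+b+1)$, $\lambda\leq\theta n^{1/2}$ and $v=o(n^{1/2})$. Thus, for large $n$,
\begin{align*}
\E[Q]&=\lambda^2-v-v\lambda^2/n\geq\lambda\big(\eta-1-\theta v/n^{1/2}\big)\geq\lambda\eta/2,\\
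\Var(Q)&\leq 2n\,\E[M^4+4M^2]+2v^2\,\E[Y^4]/n\leq 2(\theta^2+4)\lambda^2+o(1).
\end{align*}
Also, $\E[n\overline{Y}^2]=\E[Y^2]\leq1+\theta^2$. By \eqref{eq:Q} and the inequalities of Chebyshev and Markov,
\begin{align*}
\P\big(P^{(n)}_{\max}>\varepsilon\big)
&\leq\P(Q\leq\lambda\eta/4)+\P\big(n\overline{Y}^2\geq\lambda\eta/4\big)\\
&\leq\frac{16\Var(Q)}{\lambda^2\eta^2}+\frac{4(1+\theta^2)}{\lambda\eta}=O(\eta^{-2}),
\end{align*}
where the last step uses $\lambda\geq\eta\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:penalty}}\label{app:penalty}

\begin{proof}
Integrating $\phi$ over $[b-1,b-1/2]$ gives
\begin{align*}
1-\Phi(b-1)\geq\frac{\phi(b-1/2)}{2}=\frac{e^{b/2-1/8}}{2\sqrt{2\pi}\ln(n)}.
\end{align*}
Since $b\to\infty$, it follows that
\begin{align*}
1-p_n\big((b-1)^2\big)&\leq\Phi(b-1)^{2\ln(n/2)}\\
&\leq\exp\big(-2\ln(n/2)(1-\Phi(b-1))\big)\to0.
\end{align*}
Together with \eqref{eq:upper}, this shows that $p_n((b-1)^2)>\varepsilon/d>p_n((b+1)^2)$ for large $n$. As $p_n$ is continuous and strictly decreasing, it takes the value $\varepsilon/d$ at exactly one point, which lies strictly between $(b-1)^2$ and $(b+1)^2$.
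\end{proof}

\end{document}
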